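# Learning context-free grammars with long productions, and the query complexity of the k-bounded case

Claude

*Autonomous unpublished manuscript*

**Abstract**

Angluin showed that context-free grammars with at most $k$ non-terminals per right-hand side can be learned from equivalence and non-terminal membership queries in polynomial time, with an exponent that grows with $k$. We extend her theorem to a class of grammars with arbitrarily many non-terminals per right-hand side, which includes all LR(1) grammars. For her original class, with $k\ge2$, we lower the exponent of the counter-example length in the number of queries from $2k$ to $k-1$. We also prove an unconditional lower bound that matches the new query bound in all of its parameters, up to polylogarithmic factors.

## 1 Introduction

We study exact learning of a context-free grammar from a teacher who tests proposed grammars for equivalence and says whether a given non-terminal derives a given string. A grammar is *$k$-bounded* if each right-hand side has at most $k$ occurrences of non-terminals. Angluin [2] proved that, for fixed $k$, such grammars can be learned in polynomial time. The bound she states on the number of equivalence queries is of order $|P||N|^{k+1}M^{2k}$. Here $P$ and $N$ are the productions and non-terminals, and $M$ is the length of the longest counter-example.

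Sakakibara [11] and Sakamoto, Hirata and Arimura [12] carried this result over to elementary formal systems. Specialized to context-free grammars, their theorems still require a constant $k$.

Several subclasses can be learned from equivalence and ordinary membership queries, among them the simple deterministic [8], c-deterministic [14], structurally reversible [5] and congruential [6] grammars. To our knowledge, none of these results gives a polynomial bound for all LR(1) grammars, even when non-terminal membership queries are added.

We improve Angluin's theorem in two ways, using the same queries. First, we require the bound $k$ only between *stable* positions of a right-hand side (Theorem 1). A $k$-bounded grammar meets this condition trivially. In an LR grammar every position is stable, so the condition holds with $k=1$ however long the productions are (Corollary 2).

Second, for each $k\ge2$ we determine how many queries a polynomial-time learner needs for $k$-bounded grammars. Up to polylogarithmic factors the answer is

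$$p\,|N|^k\,\ell^{\,k+1}M^{k-1},$$

where $p$ counts productions after chain derivations are folded in, and $\ell$ bounds the number of consecutive terminals in a production. Theorem 3 is the upper bound and Theorem 9 is the lower bound.

We make no claim that the running times are optimal. Section 5 identifies the techniques taken from earlier work.

## 2 Preliminaries

### 2.1 Grammars and quotients

A grammar $G=(T,N,P,S)$ has terminals $T$, non-terminals $N$, context-free productions $P$ and start symbol $S$. Its *size* is $|T|+|N|+|P|$ plus the total length of its right-hand sides. The empty string is $\lambda$, and it may be a right-hand side. For $\alpha\in(T\cup N)^*$, the set of terminal strings derivable from $\alpha$ in $G$ is $L(\alpha)$, and $L(G)=L(S)$. A production is *useful* if it occurs in a derivation of a terminal string from $S$.

The *quotient* of a language $L$ by a string $u$ is $u^{-1}L=\{y:uy\in L\}$.

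A *run* is a maximal block of consecutive terminals in a right-hand side. A *folded production* of $G$ is a production $A\to\alpha$ such that $A\Rightarrow^*B$ and $(B\to\alpha)\in P$ for some $B\in N$. There are at most $|N||P|$ folded productions, and exactly $|P|$ if no non-terminal derives another.

Logarithms have base 2. Constants in $O(\cdot)$ may depend on $k$.

### 2.2 Stable cuts and segmented grammars

A *cut* of a production is a way of writing it as $A\to\alpha\beta$ with $\alpha$ and $\beta$ non-empty. The cut is *$j$-stable* if

$$(uz)^{-1}L(A)=(u'z)^{-1}L(A)$$

whenever $u,u'\in L(\alpha)$ and $z\in T^j$ is a prefix of a string in $L(\beta)$. In other words, once the next $j$ terminals are fixed, the possible continuations do not depend on which string was derived from $\alpha$.

The grammar is *$(k,j)$-segmented* if the right-hand side of every useful production can be divided, at zero or more $j$-stable cuts, into *segments* that each contain at most $k$ occurrences of non-terminals.

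Every $k$-bounded grammar is $(k,0)$-segmented, with no cuts. For another example, take any $k$-bounded grammar with $k\ge1$, ambiguous or not. Add a new terminal $\#$, a new start symbol $S'$, and a production $S'\to A_1\#A_2\#\cdots\#A_m$, where the $A_i$ are old non-terminals. The cuts after the separators are 0-stable, so the result is $(k,0)$-segmented for every $m$.

### 2.3 Names and correctness

The non-terminals of our hypotheses are *names* $[A,u]$ with $A\in N$ and $u\in T^*$. We identify $[A,\lambda]$ with $A$. The *intended language* of a name is

$$K([A,u])=u^{-1}L(A).$$

Put $K(a)=\{a\}$ for $a\in T$, and extend $K$ to strings by concatenation. A production $X\to\gamma$ is *correct* if $K(\gamma)\subseteq K(X)$, and *incorrect* otherwise. Folded productions of $G$ are correct.

### 2.4 Types of queries

As in [2], the learner knows $k$, $T$, $N$ and $S$. A *non-terminal membership query* asks whether $y\in L(A)$, for a chosen $y\in T^*$ and $A\in N$. One such query decides whether a string belongs to the intended language of a name.

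An *equivalence query* presents a context-free grammar $G'$. The teacher either confirms that $L(G')=L(G)$ or returns an arbitrary string on which the two languages differ. This counter-example is *positive* if it lies in $L(G)$, and *negative* otherwise.

Following [3], we require resource bounds to hold at every moment of a run, in terms of the longest counter-example received so far. We write $M$ for that length, or for 2 if the length is smaller.

## 3 The learning algorithm

**Theorem 1** *Fix $k\ge1$. There is an algorithm that learns a grammar equivalent to any $(k,j)$-segmented grammar $G$ from equivalence and non-terminal membership queries, in time polynomial in $size(G)$, $M$ and $(|T|+1)^j$. The algorithm is not told $j$.*

The case $j=0$ already contains the main theorem of [2].

**Corollary 2** *A single algorithm learns every LR($j$) grammar $G$, for every $j\ge1$, from equivalence and non-terminal membership queries. Its time is bounded by one fixed polynomial in $size(G)$, $M$ and $(|T|+1)^j$, with no restriction on the right-hand sides.*

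For $k$-bounded grammars we have a sharper bound.

**Theorem 3** *Fix $k\ge2$. There is a polynomial-time algorithm that learns any $k$-bounded grammar $G$ using $k$-bounded hypotheses over $N$. Suppose $G$ has at most $p$ folded productions and all its runs are shorter than $\ell$, where $p,\ell\ge1$. Then the total number of queries of both types is*

$$O\big(p\,|N|^k\,\ell^{\,k+1}M^{k-1}\log^2(p|N|M)\big).$$

*The algorithm is not told $p$ or $\ell$, and the bound also holds with $\min(\ell,M+1)$ in place of $\ell$.*

Both theorems use the following loop.

**The Learning Algorithm**

1. Set $N'=N$. Using $|N|$ queries, set $P'=\{A\to\lambda:\lambda\in L(A)\}$.

2. Present $G'=(T,N',P',S)$ in an equivalence query. Halt if it is accepted. Otherwise process the counter-example $w$ as follows, and repeat this step.

   (a) If $w\in L(G')$, diagnose its parse and delete the incorrect production that is found.

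   (b) If $w\notin L(G')$, call a candidate routine on $w$ to enlarge $G'$.

The two theorems use different candidate routines, given in Sections 3.3 and 3.4. With either routine $G'$ is always $(k+1)$-bounded. A correct production is never deleted.

### 3.1 Parsing

An *item* is a triple $(X,i,i')$ with $X\in N'$ and $0\le i\le i'\le|w|$. Its *span* is the part of $w$ between positions $i$ and $i'$.

We compute the items for which $X$ derives the span in $G'$ by repeated passes. A pass tries every production, with every placement of its non-terminals in every span. When an item is first obtained, we record the production used and the earlier items that serve as its *children*. There are at most $|N'|(|w|+1)^2$ items, and a production has at most $k+1$ non-terminals. So for fixed $k$ the time is polynomial in $size(G')$ and $|w|$.

### 3.2 Diagnosis

Call a computed item $(X,i,i')$ *true* if its span belongs to $K(X)$, and *false* otherwise. If a false item has only true children, then its recorded production is incorrect. We ask whether $\lambda\in K(X)$ once for each name $X$, so the status of every item with empty span is known.

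**Lemma 4** *Given a negative counter-example, an incorrect production of $G'$ can be found in polynomial time with $O(\log(|N'|M))$ further queries.*

If some computed item with empty span is false, the earliest such item has only true children, and we are done.

Otherwise, start from the false item $(S,0,|w|)$ and expand the recorded children with non-empty spans. This gives a tree. Its spans are nested or disjoint, so there are fewer than $2|w|$ different ones. Nodes with the same span lie on one path, and they have different names because children are obtained before their parents. The tree therefore has at most $2|w||N'|$ nodes.

We maintain a connected part of this tree whose top node is false, and such that any child of a node in the part is either in the part or true. Initially the part is the whole tree.

Suppose the part has $n\ge2$ nodes. The *weight* of a node is its number of descendants in the part, itself included. Walk down from the top, always to a heaviest child, until the weight is at most $n/2$. The parent of the node reached has weight $n'>n/2$, so the node has weight at least $(n'-1)/(k+1)\ge n/(4k+4)$. Query this node. If it is false, keep only its subtree. If it is true, discard its subtree.

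Either step preserves the invariant and shrinks the part by a constant factor. When one node remains, it is false and all its children are true. Lemma 4 follows.

### 3.3 Candidate productions for segmented grammars

A *pattern* of $y\in T^*$ is a string $x_0A_1x_1\cdots A_mx_m$, with $0\le m\le k$ and $A_i\in N$, such that $y=x_0y_1x_1\cdots y_mx_m$ for some terminal strings $y_i$. A *$u$-pattern* of $y$ is either a pattern of $y$, or the result of taking a pattern that begins with a non-terminal $B$ and replacing that first symbol by $[B,z]$, where $z$ is a suffix of $u$.

On input $w$, the routine considers every $A\in N$, every pair $u,y$ such that $uy$ is a substring of $w$, and every $u$-pattern $\gamma$ of $y$. It forms the productions

$$[A,u]\to\gamma\qquad\text{and}\qquad[A,u]\to\gamma\,[A,uy].$$

Call the resulting set $C(w)$. It has $O(|N|^{k+1}M^{2k+3})$ elements and involves at most $|N|(M+1)^2$ names. The routine adds these productions and names to $G'$. Whenever a name $[A,u]$ is new, it also adds unit productions in both directions between $[A,u]$ and every other name $[A,u']$ in $N'$.

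Two names $[A,u]$ and $[A,u']$ are *similar* if they have the same intended language. Two productions are *similar* if one results from the other by replacing occurrences of names by similar names. Similarity preserves correctness. It is used only in the analysis.

**Lemma 5** *Let $G$ be $(k,j)$-segmented. There is a set $\Pi$ of*

$$O\big(size(G)\,(j+1)^2(|T|+1)^{2j}\big)$$

*similarity classes of correct productions such that every $w\in L(G)$ can be derived from $S$ using productions of $C(w)$ whose classes belong to $\Pi$.*

Fix a division into segments for each useful production. We convert every parse tree of $G$ into a derivation by correct productions, and then count the classes that can occur.

Take a parse tree of $w$. We prove the following by induction on height: if a node has label $A$ and yield $y=zt$ with $|z|\le j$, then $[A,z]$ derives $t$ by correct productions of $C(w)$. At the root, with $z=\lambda$, this gives the derivation required.

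While $|z|<j$ and $t\ne\lambda$, move the first terminal $a$ of $t$ to the end of $z$, using $[A,z]\to a[A,za]$. If $t$ is exhausted while $|z|<j$, finish with $[A,z]\to\lambda$. These productions are correct and belong to $C(w)$. So we may assume $|z|=j$.

Let the production at the node be $A\to\beta_1\cdots\beta_d$, divided into segments. Let $y=y_1\cdots y_d$ be the corresponding division of the yield. Put

$$u_i=y_1\cdots y_i,\qquad v_i=y_{i+1}\cdots y_d.$$

Let $e$ be the largest $i<d$ with $|v_i|\ge j$. For $0\le i\le e$, let $z_i$ be the prefix of $v_i$ of length $j$, and put $z_{e+1}=v_{e+1}$. Then $z_0=z$ and $|z_{e+1}|\le j$.

For $i\le e$, the string $y_{i+1}z_{i+1}$ is a prefix of $v_i$ of length at least $j$. So we can write

$$y_{i+1}z_{i+1}=z_it_i.$$

It follows that $u_iz_it_i=u_{i+1}z_{i+1}$ and $t=t_0\cdots t_e$.

We next strip $z_i$ from the front of $\beta_{i+1}z_{i+1}$. Each symbol of this string has a yield, given by the parse tree for a non-terminal and by the symbol itself for a terminal. Delete the longest prefix of symbols whose total yield has length at most $j$. If that length is less than $j$, the next symbol is a non-terminal $B$ whose yield begins with the remaining suffix $z'$ of $z_i$. In that case replace this $B$ by $[B,z']$.

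Call the result $\gamma_i$. It is a $u_iz_i$-pattern of $t_i$, and it derives $t_i$ by the induction hypothesis. By construction,

$$z_iK(\gamma_i)\subseteq L(\beta_{i+1})\,z_{i+1}.\tag{1}$$

Hence $[A,z]$ derives $t$ through the following members of $C(w)$:

$$[A,u_iz_i]\to\gamma_i\,[A,u_{i+1}z_{i+1}]\quad(i<e),\qquad\quad[A,u_ez_e]\to\gamma_e.\tag{2}$$

The last of these is correct, since (1) gives

$$u_ez_eK(\gamma_e)\subseteq u_eL(\beta_{e+1})v_{e+1}\subseteq L(A).$$

For $i<e$, take $x\in K(\gamma_i)$ and $x'\in K([A,u_{i+1}z_{i+1}])$. By (1), $u_iz_ix=u'z_{i+1}$ for some $u'\in L(\beta_1\cdots\beta_{i+1})$. The cut after $\beta_{i+1}$ is $j$-stable, so

$$(u'z_{i+1})^{-1}L(A)=(u_{i+1}z_{i+1})^{-1}L(A).$$

The right side contains $x'$. Thus $u_iz_ixx'\in L(A)$, and this production is correct as well. The induction is complete.

It remains to count the classes used, over all parse trees. There are at most $(|T|+1)^j$ strings of length at most $j$. So the steps with $|z|<j$ use at most $2|N|(|T|+1)^j$ productions. The class of a production in (2) is determined by:

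- the production of $G$, the index $i$, and whether $i=e$;
- the strings $z_i$ and $z_{i+1}$;
- the number of symbols deleted in forming $\gamma_i$, and the length of $z'$, if there is one.

Indeed, these data determine $\gamma_i$. They also determine the intended languages of the other names in the production, by stability or because $u_0=\lambda$. A segment $\beta$ therefore accounts for at most $2(|T|+1)^{2j}(|\beta|+j+1)(j+1)$ classes. Summing over the segments of $G$ gives Lemma 5.

**Lemma 6** *With this routine the algorithm receives at most $|\Pi|$ positive counter-examples.*

Let $w$ be a positive counter-example, and take its derivation from Lemma 5. Suppose that each production in this derivation is similar to one already in $P'$, and substitute those productions.

Where two substituted productions meet, the two names may differ, but they are similar and both belong to $N'$. The unit production between them was added earlier. It is correct, so it is still present. The same applies to $S$ and the name at the top of the derivation. Inserting these unit productions shows that $w\in L(G')$, a contradiction.

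So $C(w)$ supplies a member of a class of $\Pi$ that had no member in $P'$. That member is never deleted, which establishes Lemma 6.

### 3.4 Candidate productions for bounded grammars

Now let $G$ be $k$-bounded, with $k\ge2$. The second routine introduces no names. On its $r$-th call it uses a *run limit* $b=b_r$, defined as the largest power of two such that $b^{k+1}$ divides $r$.

A string $y$ is *missing for $A$* if $y\in L(A)$ but $A$ does not derive $y$ in $G'$. It is *missing* if it is missing for some $A$, which can be tested with $|N|$ queries. By step 1, $\lambda$ is never missing.

A *trim* of $y$ results from deleting $i$ symbols on the left and $i'$ on the right, where $i+i'\ge1$. When $k=2$ we also require $\min(i,i')<b$.

The routine starts with the missing string $y=w$. It tests the trims of $y$ in order of increasing $i+i'$, remembering all answers. As soon as it finds a missing trim, it replaces $y$ by that trim and starts again. It ends with a missing $y$ that has no missing trim.

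It then picks one $A$ for which $y$ is missing. It adds $A\to y$, and it adds $A\to\gamma$ for every pattern $\gamma$ of $y$ whose runs are shorter than $b$.

**Lemma 7** *A call with run limit $b$ takes polynomial time. The numbers of queries made and of productions added are both $O(b^{k+1}|N|^kM^{k-1})$. If $b\ge\min(\ell,|w|+1)$, the call adds a folded production of $G$ that was not in $P'$.*

A pattern with $m\ge1$ non-terminals is determined by those non-terminals, the lengths of $x_0,\dots,x_m$, and the lengths of $y_1,\dots,y_{m-1}$. This bounds the number of productions. No length above $|w|$ need be tried, so the time is polynomial.

For $k\ge3$, the search makes at most $|N|(M+1)^2$ queries, which is within the bound. For $k=2$, there are at most $2b$ trims for each value of $i+i'$. A stage that shortens $y$ by $d$ symbols thus tests at most $2bd$ strings, and the last stage tests at most $2b|y|$. The total is $O(b|N|M)$ queries.

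For the last assertion, take a parse tree in $G$ of the final $y$ from $A$. Let $B\to\alpha$ be the production at the lowest non-terminal node whose yield is all of $y$. Then $A\Rightarrow^*B$, so $A\to\alpha$ is a folded production. Its runs are shorter than $b$, so the routine adds it.

Each non-terminal child of that node yields a proper substring of $y$, and this substring is a trim. For $k=2$ this holds because the child has fewer than $b$ terminals, and no non-terminal, on one of its two sides. So none of these yields is missing. Had $A\to\alpha$ been in $P'$, the non-terminal $A$ would have derived $y$ in $G'$. Lemma 7 follows.

### 3.5 Correctness and analysis

The algorithm halts only with a grammar equivalent to $G$. Every negative counter-example deletes a production that a candidate routine added. So it suffices to bound the number of calls to that routine and the number of productions they add.

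With the routine of Section 3.3 there are at most $\rho=|\Pi|$ calls, by Lemma 6. Counting the unit productions, they add

$$O\big(\rho|N|^{k+1}M^{2k+3}+\rho^2|N|M^4\big)$$

productions, each of length at most $M+k+1$. The number of iterations and the size of $G'$ are therefore polynomially bounded. By Section 3.1 and Lemma 4, so is the time per iteration. Together with Lemma 5, this gives Theorem 1.

For the routine of Section 3.4, let $b^*$ be the least power of two that is at least $\min(\ell,M+1)$. By Lemma 7, every call whose number is divisible by $(b^*)^{k+1}$ permanently adds a new folded production. So the number $R$ of calls is less than $(p+1)(b^*)^{k+1}$.

A given limit $b$ is used in at most $R/b^{k+1}$ calls. Hence, for $R\ge1$,

$$\sum_{r\le R}b_r^{k+1}\le R(1+\log R).$$

By Lemma 7, the calls together make $O(R(1+\log R)|N|^kM^{k-1})$ queries, and the same bound holds for the productions they add. Each deletion costs one equivalence query and $O(\log(|N|M))$ non-terminal membership queries. The time is polynomial as before, and Theorem 3 follows.

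### 3.6 LR grammars

Write $\Rightarrow_{\rm rm}$ for a step of a rightmost derivation. We use only the following part of the definition of an LR($j$) grammar [9], [1, Section 5.2]. Suppose that

$$S\Rightarrow_{\rm rm}^*\eta Bx\Rightarrow_{\rm rm}\eta\theta x\qquad\text{and}\qquad S\Rightarrow_{\rm rm}^*\psi\Rightarrow_{\rm rm}\eta\theta x',$$

where the terminal strings $x$ and $x'$ have the same first $j$ symbols. Then $\psi=\eta Bx'$.

**Lemma 8** *In an LR($j$) grammar with $j\ge1$, every cut of a useful production is $j$-stable.*

Consider a cut $A\to\alpha\beta$. Let $u\in L(\alpha)$, let $z\in T^j$ be a prefix of some $v\in L(\beta)$, and suppose $uzt\in L(A)$. It suffices to show that $A\Rightarrow^*\alpha zt$, since then $u'zt\in L(A)$ for every $u'\in L(\alpha)$.

The production is useful, so $S\Rightarrow_{\rm rm}^*\delta Ax$ for some $\delta$ and some terminal string $x$. Take a rightmost derivation

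$$\alpha=\varphi_0\Rightarrow_{\rm rm}\cdots\Rightarrow_{\rm rm}\varphi_n=u.$$

We show that $A\Rightarrow_{\rm rm}^*\varphi_izt$ for $i=n,n-1,\dots,0$. The case $i=n$ is our assumption.

Suppose the statement holds for some $i\ge1$. As $z\ne\lambda$, that derivation has a last step $\psi\Rightarrow_{\rm rm}\varphi_izt$. We now have

$$S\Rightarrow_{\rm rm}^*\delta\varphi_{i-1}vx\Rightarrow_{\rm rm}\delta\varphi_ivx\qquad\text{and}\qquad S\Rightarrow_{\rm rm}^*\delta\psi x\Rightarrow_{\rm rm}\delta\varphi_iztx.$$

Write $\varphi_{i-1}=\eta By$ and $\varphi_i=\eta\theta y$, with $y$ terminal. The strings $yvx$ and $yztx$ have the same first $j$ symbols, so the LR condition gives $\psi=\varphi_{i-1}zt$. This completes the induction and establishes Lemma 8.

Cutting at every position shows that an LR($j$) grammar is $(1,j)$-segmented. Corollary 2 is therefore Theorem 1 with $k=1$.

## 4 The lower bound

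**Theorem 9** *For each $k\ge2$ there is a constant $c$ with the following property. Let $p\ge\nu\ge1$, $n\ge\ell\ge1$ and $s\ge\max(p,n,2)$ be integers, and put*

$$\Lambda=c(\log s)^c,\qquad W=\nu^k\ell^{\,k+1}n^{k-1}.$$

*There is a family of $k$-bounded grammars over $\{0,1\}$, on a common set of at most $\nu\Lambda$ non-terminals, each with at most $p\Lambda$ folded productions and with runs shorter than $\ell\Lambda$, for which the following holds.*

*Suppose a randomized algorithm learns every member with probability at least $2/3$. Suppose also that, until it receives a counter-example longer than $n\Lambda$, it proposes or outputs only context-free grammars of size at most $s$. Then for some member and some teacher, the expected number of queries it makes before receiving such a counter-example is at least $\frac p3\lfloor W/\Lambda\rfloor$.*

The learner's computation is unrestricted. Its hypotheses may use new non-terminals and need not be $k$-bounded. For a polynomial-time learner we may take $s$ to be a sufficiently large fixed power of $p+n$. Thus Theorem 3 is optimal up to polylogarithmic factors, and the degree of the polynomial in Theorem 1 must grow with $k$.

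The proof uses strings that encode a polynomial. A single production can test whether the polynomial vanishes at $2k$ points, but no grammar of size $s$ can test whether it is zero.

### 4.1 Valid strings

Let $f$ be the least integer with $2^f>2n\nu+k$. Let $F$ be the field with $2^f$ elements, written as $f$-bit vectors in a fixed basis. Let $\omega$ generate its multiplicative group, and let $c_0,\dots,c_k\in F$ be distinct. Put

$$J=2kf,\qquad r=72J^2,\qquad q=16J^2+1,\qquad t=\lceil C\log^3s\rceil,\qquad m=tf,$$

where the constant $C\ge2$ is chosen below.

We identify $m$-bit strings with polynomials $Q(Y)$ over $F$ of degree less than $t$. The map $(\sigma Q)(Y)=Q(\omega^\nu Y)$ is linear over $GF(2)$, and so is evaluation at a fixed point.

A *cell* consists of a *lead bit* and an $m$-bit *payload*. A *row* is a sequence of $2n$ cells, in columns $0,\dots,2n-1$. A *block* is a sequence of $r$ rows, called *data rows*.

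We consider strings laid out as follows. First comes a single cell, whose payload is called the *tag*. Then come $k+1$ *marker rows*, numbered $0,\dots,k$, with $2f$ blocks between each two consecutive ones. There are $J$ blocks in all. A row has $L_0=2n(m+1)$ bits, and the whole string has some fixed length $M_0\le2JrL_0$.

Such a string is *valid with secret $Q$* if:

1. the lead bits are 1 in the marker rows and 0 elsewhere;
2. the payload in column $i$ of marker row $g$ is $\sigma^i(c_g+Y)=c_g+\omega^{\nu i}Y$;
3. in every block, the sum of the $r$ payloads in column $i$ is $\sigma^iQ$.

We have $q=O(\log^2s)$ and $\log M_0=O(\log s+\log t)$. So we can choose $C$, depending only on $k$, such that

$$2^m>(3sM_0^2)^q.\tag{3}$$

Call a quantity *small* if it is bounded by a polynomial in $\log s$ that depends only on $k$. Then $f,J,r,t,m$ and $M_0/n$ are small.

### 4.2 The target grammars

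The targets have a non-terminal $E$ that generates all strings that are not valid. They also have non-terminals $B_0,\dots,B_{\nu-1}$, whose languages we now define.

Consider a string made of at least $4nfr+1$ whole cells. Number its cells from the left starting at 0, and select those numbered $2ni$ for $1\le i\le fr$. Divide the selected cells into $f$ consecutive groups of $r$, and let $Z_1,\dots,Z_f$ be the sums of the payloads in the groups. Define $Z'_1,\dots,Z'_f$ in the same way, but numbering the cells from the right starting at 1.

The language $L(B_a)$ consists of the strings of this form for which, for every $i\le f$, the $i$-th bits of $Z_i(\omega^a)$ and of $Z'_i(1)$ are both zero.

**Lemma 10** *Each of $L(E),L(B_0),\dots,L(B_{\nu-1})$ has a 2-bounded grammar of small size.*

For $d\le M_0+1$, repeated doubling gives small 2-bounded grammars for the strings of exactly $d$ bits, of at most $d$ bits, and of at most $d$ whole cells.

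Now take an affine equation over $GF(2)$ in a small number of positions of a string of length $d$. The strings of length $d$ that satisfy it have a small 2-bounded grammar, and so do those that violate it. Use two non-terminals per relevant position to remember the parity so far, and generate the gaps with the grammars just described.

The language $L(B_a)$ is defined by $2f$ such equations, which involve disjoint successive stretches of the string. The first $f$ stretches are at fixed distances from the left end, and the others are at fixed distances from the right end. Concatenate their grammars, with an arbitrary number of cells in the middle.

For $L(E)$, the strings of length other than $M_0$ have a small grammar. At length $M_0$, validity is equivalent to the following requirements:

- the lead bits in the tag cell and in each row are right;
- each marker row has the right first payload, and each later payload is $\sigma$ of the previous one;
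- all blocks have the same sum in column 0, and in each block each later column sum is $\sigma$ of the previous one.

These form a small number of families of affine equations. Each family consists of one equation in a small number of bits, translated by $0,1,\dots,d$ cells for some $d<2n$. To generate the violations of a family, concatenate at most $d$ arbitrary cells, a string violating the untranslated equation, and an arbitrary suffix. Any strings of the wrong length produced in this way are invalid too. Taking the union gives Lemma 10.

A *choice* $h$ consists of indices $a_1,\dots,a_k\in\{0,\dots,\nu-1\}$ and column intervals $[e_g,e'_g)$ for $0\le g\le k$, subject to

$$1\le e'_g-e_g\le\ell,\qquad e_0=0,\qquad e'_k=2n,\qquad 0\le e_g<n\ \text{ for }0<g<k.$$

There are exactly $W$ choices. Given a tag $\tau$ and a choice $h$, let $x_g$ be the cells of a valid marker row $g$ in columns $[e_g,e'_g)$. Put the tag cell for $\tau$ in front of $x_0$. Let $\pi(\tau,h)$ be the production

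$$S\to x_0B_{a_1}x_1\cdots B_{a_k}x_k.$$

Fix $p$ distinct tags, which is possible by (3). A target is specified by a choice $h_\tau$ for each of these tags. It consists of $S\to E$, the $p$ productions $\pi(\tau,h_\tau)$, and disjoint copies of the grammars of Lemma 10.

The symbol $S$ occurs in no right-hand side, so all other non-terminals have the same languages in every target. Each of the $\nu+1$ auxiliary grammars has a small number of folded productions. The symbol $S$ has $p$ plus a small number, because each $\pi(\tau,h)$ contains terminals. So the size conditions of Theorem 9 hold when $c$ is large enough, and also $M_0\le n\Lambda$.

**Lemma 11** *Let $w$ be valid with tag $\tau$ and secret $Q$. No production $\pi(\tau',h)$ with $\tau'\ne\tau$ generates $w$. If $Q=0$, then $\pi(\tau,h)$ generates $w$ for every $h$. If $Q\ne0$, it does so for fewer than $t^{2k}$ choices $h$.*

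The first assertion holds because $x_0$ begins with the tag cell.

Each $B_a$ generates whole cells, and each marker cell occurs exactly once among the cells of $w$. So the position of every $x_g$ in $w$ is forced. The substring left for $B_{a_g}$ begins at column $e'_{g-1}$ of marker row $g-1$ and ends just before column $e_g$ of marker row $g$.

The cells selected from the left of this substring form column $e'_{g-1}$ of its first $f$ blocks. The cells selected from the right form column $e_g$ of its last $f$ blocks. Thus every $Z_i$ equals $\sigma^{e'_{g-1}}Q$, and every $Z'_i$ equals $\sigma^{e_g}Q$. It follows that $\pi(\tau,h)$ generates $w$ exactly when

$$Q(\omega^{\nu e'_{g-1}+a_g})=Q(\omega^{\nu e_g})=0\qquad\text{for }g=1,\dots,k.$$

All the exponents lie in $[0,2n\nu)$, so this list of $2k$ points determines $h$. A non-zero $Q$ has fewer than $t$ roots, and Lemma 11 follows.

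### 4.3 Small grammars cannot test the secret

**Lemma 12** *If a grammar $H$ of size at most $s$ generates every valid string with tag $\tau$ and secret 0, then it generates a valid string with tag $\tau$ and non-zero secret.*

Put $H$ in Chomsky normal form, with at most $2s$ non-terminals, preserving its non-empty strings. Let $V$ be the set of valid strings with tag $\tau$ and secret 0. Fix a parse tree for each member of $V$.

Put $D=9JL_0$. In each tree, repeatedly mark a lowest node that has at least $D$ leaves below it that are not below an already marked node. When no such node remains, mark the root. The *piece* of a marked node is the set of leaf positions whose nearest marked ancestor is that node. The tree is binary, so each piece has fewer than $2D$ positions. The number of marked nodes is at most $M_0/D+1\le q$.

The *type* of a member of $V$ is the set of pairs (label, span) of its marked nodes. There are at most $(3sM_0^2)^q$ types. By (3), some type is shared by more than $|V|/2^m$ members. Fix this type. It determines the pieces.

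Call a row *intact* if it lies within one piece. A row that is not intact has an endpoint of a marked span in its interior, so at most $2q\le36J^2$ rows are not intact. Every block therefore has at least $36J^2$ intact rows. A piece contains fewer than $18J$ whole rows, so the intact rows of each block lie in more than $2J$ different pieces.

We can now greedily select a *first* and a *second* intact row in each of the $J$ blocks, so that the $2J$ selected rows lie in distinct pieces.

Let a polynomial $Q$ act on $V$ by adding $\sigma^iQ$ to the payload in column $i$ of every selected row, for all $i$. Each block has two selected rows and $F$ has characteristic 2, so the column sums do not change. The orbits of this action have exactly $2^m$ elements. Hence two different strings $w,w'$ of our type lie in one orbit. They differ by the action of some $Q\ne0$.

Cut the parse trees of $w$ and $w'$ at their marked nodes. Corresponding fragments have the same labels and spans at their roots and at their points of attachment. We may therefore take each fragment from either tree and still obtain a parse tree of $H$.

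Take the fragments containing first rows from $w'$, and all the others from $w$. The resulting string differs from $w$ in exactly one row of each block, where $\sigma^iQ$ has been added in column $i$. It is valid with tag $\tau$ and secret $Q$, as Lemma 12 requires.

### 4.4 The teacher

Draw the $p$ choices $h_\tau$ independently and uniformly. All $p$ tags are initially *open*. To *probe* an open tag $\tau$ is to test whether the target generates a given valid string with tag $\tau$ and non-zero secret. If it does, the probe *hits*, and $\tau$ ceases to be open. Otherwise the probe *misses*.

Non-terminal membership queries are answered truthfully. A query for $S$ on a valid string with an open tag and a non-zero secret counts as a probe. By Lemma 11, no other membership answer depends on the choice for an open tag.

Given a hypothesis $H$, the teacher takes the first open tag $\tau$ and proceeds as follows.

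- If $H$ omits a valid string with tag $\tau$ and secret 0, the teacher returns the lexicographically first one as a positive counter-example.
- Otherwise, by Lemma 12, $H$ generates a valid string with tag $\tau$ and non-zero secret. The teacher probes with the first such string. On a miss, it returns the string as a negative counter-example. On a hit, it repeats the procedure with the next open tag.

Once no tag is open, the teacher answers in any truthful way. Until then, all counter-examples have length $M_0$.

For the analysis, apply the same procedure to the learner's final output. If the output is equivalent to the target, this produces no miss and leaves no tag open. So in a successful run every tag is eventually hit, and each miss belongs to a different query made while some tag was open.

Fix a tag $\tau$, the learner's random bits, and the choices for all other tags. Until the first hit on $\tau$, the interaction does not depend on $h_\tau$. So the probes of $\tau$ follow a fixed sequence of strings up to that hit. Put $i=\lfloor W/(3t^{2k})\rfloor$. By Lemma 11, the probability that one of the first $i$ probes hits is at most $1/3$.

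Hence, with probability at least $1/3$, the run is successful and contains at least $i$ misses on $\tau$. Summing over the tags, the expected number of queries made while some tag is open is at least $pi/3$. Some target attains this average. Taking $c$ large enough that $\Lambda\ge3t^{2k}$ completes the proof of Theorem 9.

## 5 Comparison with earlier algorithms

The main loop, the parser and the use of patterns come from Angluin [2]. The halving diagnosis and the search for a missing string are versions of techniques of Shapiro [13], and [2] already suggests both as practical refinements. Theorem 3 adds the schedule of run limits and the analysis. Since $p$ can be taken at most $|N||P|$ and $\ell$ at most $M+1$, its bound never exceeds the one stated in [2] by more than logarithmic factors.

Creating non-terminals from pieces of counter-examples, and interpreting them through membership queries, goes back to Ishizaka [8] and is central to [14] and [6]. Lemma 8 restates a familiar feature of Knuth's parsers [9]. What Theorem 1 adds is the stability condition and Lemma 5, which breaks long productions into short ones over quotients that the given teacher can decide. Ordinary conversion to Chomsky normal form does not achieve this, because the teacher answers no queries about the non-terminals it introduces. Unlike the output in [2], the output in Theorem 1 uses additional non-terminals, and it need not be LR when the target is.

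The lower bound also draws on known ideas. Replies that eliminate few targets underlie approximate fingerprints [3] and certificate arguments [7]. Angluin and Kharitonov [4] made membership queries uninformative by giving all malformed inputs the same label, using cryptographic assumptions. The exchange of fragments in Lemma 12 is in the spirit of the interchange lemma [10]. The encoding of Section 4 combines these ideas so that no unproved assumption is needed and the exponents are exact.

## 6 Remarks

Theorem 9 concerns hypotheses that are context-free grammars, as in [2], and says nothing about richer representations. It also requires $k\ge2$, because Lemma 10 generates long gaps by doubling. We have not determined the exact query complexity for linear grammars.

The main question left open is whether Corollary 2 extends to all unambiguous grammars. Their cuts need not be stable for any fixed $j$, so the present method does not settle this.

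## References

[1] A. V. Aho and J. D. Ullman. *The Theory of Parsing, Translation, and Compiling*, Volume 1. Prentice-Hall, 1972.

[2] D. Angluin. *Learning k-bounded context-free grammars.* Technical Report YALEU/DCS/RR-557, Yale University, 1987.

[3] D. Angluin. Negative results for equivalence queries. *Machine Learning*, 5:121–150, 1990.

[4] D. Angluin and M. Kharitonov. When won't membership queries help? *J. Comput. System Sci.*, 50:336–355, 1995.

[5] A. Burago. Learning structurally reversible context-free grammars from queries and counterexamples in polynomial time. In *Proc. COLT*, 1994.

[6] A. Clark. Distributional learning of some context-free languages with a minimally adequate teacher. In *Proc. ICGI*, 2010.

[7] L. Hellerstein, K. Pillaipakkamnatt, V. Raghavan and D. Wilkins. How many queries are needed to learn? *J. ACM*, 43:840–862, 1996.

[8] H. Ishizaka. Polynomial time learnability of simple deterministic languages. *Machine Learning*, 5:151–164, 1990.

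[9] D. E. Knuth. On the translation of languages from left to right. *Inform. Contr.*, 8:607–639, 1965.

[10] W. Ogden, R. J. Ross and K. Winklmann. An "interchange lemma" for context-free languages. *SIAM J. Comput.*, 14:410–415, 1985.

[11] Y. Sakakibara. On learning Smullyan's elementary formal systems: towards an efficient learning method for context-sensitive languages. *Advances in Software Science and Technology*, 2, 1990.

[12] H. Sakamoto, K. Hirata and H. Arimura. Learning elementary formal systems with queries. *Theoret. Comput. Sci.*, 298:21–50, 2003.

[13] E. Shapiro. *Algorithmic Program Debugging.* MIT Press, 1983.

[14] H. Shirakawa and T. Yokomori. Polynomial-time MAT learning of c-deterministic context-free grammars. *Trans. Information Processing Society of Japan*, 34:380–390, 1993.
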